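\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\ba{\mathbf{a}}
\def\cA{\mathcal{A}}
\def\rank{\mathrm{rank}}
\def\med{\mathrm{med}}
\def\Id{\mathrm{Id}}

\begin{document}
\title{Proper estimation in polynomial time for the matrix completion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a matrix of rank $k$ with entries bounded by $\ba$ can be completed, quickly and accurately, by a matrix with the same two properties. Projecting a pilot estimator on this class is NP-hard, even approximately. Nevertheless, we give a polynomial time estimator that obeys both constraints exactly, adapts to the unknown rank, and attains the minimax rate up to $k^2$ and logarithmic factors. No incoherence or condition on the singular values is needed. In the Bernoulli model the result covers all sample sizes for Gaussian noise of known variance, and sample sizes up to order $m^{5/3}$ for $m\times m$ matrices with arbitrary bounded noise. It yields an honest confidence ball around the estimator and a polynomial time test for the class.
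\end{abstract}

\section{Introduction}

Recovering a large matrix from a random sample of its entries is a basic problem of high-dimensional statistics. In a recommender system, for example, the matrix $M_0$ holds the expected ratings of $m_2$ items by $m_1$ users, and about $n\ll m_1m_2$ noisy ratings are available. One usually assumes that a few latent factors explain the ratings and that the ratings lie on a known scale. This leads to the class $\cA(k,\ba)$ of matrices of rank at most $k$ with entries in $[-\ba,\ba]$. On this class the minimax squared error per entry is of order $kd/n$, where $d=m_1+m_2$ \cite{KLT,Klopp15}.

The polynomial time estimators known to reach this rate, or to reach it up to logarithms, keep only one of the two constraints. Singular value thresholding \cite{KLT} has low rank, but its entries may leave the scale. Clipped or sup-norm constrained estimators \cite{NW,Klopp14,Klopp15} respect the scale, but are not guaranteed to have rank at most $k$. As in learning theory, we call an estimator \emph{proper} if it takes its values in $\cA(k,\ba)$. For incoherent matrices one has entrywise error bounds \cite{CCFMY,TV}, and a proper estimator then follows by rescaling. The recent sharp results on exact completion \cite{CLY,Yan} also concern incoherent matrices. The members of $\cA(k,\ba)$, however, can be arbitrarily coherent and ill-conditioned. For worst-case sets of observed positions, finding a bounded low-rank completion is hard \cite{HMRW,CH}.

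Both constraints enter the construction of confidence sets. Carpentier, Klopp, L\"offler and Nickl \cite{CKLN} proved that adaptive confidence sets exist in the Bernoulli model with known variance, using a test statistic that is an infimum over $\cA(k,\ba)$. In search of a realizable method, Carpentier, Klopp and L\"offler \cite{CKL} replaced this test by a ball. Its centre is the projection of a pilot estimator on $\cA(k^*,\ba)$, with $k^*$ chosen by Lepski's method. This centre is rate optimal and, with high probability, lies in the smallest class $\cA(k_0,\ba)$ containing $M_0$. No algorithm for the projection is given there. \emph{Can a centre with these properties be computed in polynomial time?}

An example shows the difficulty. Let $\ba=1$, and let the $m\times m$ matrix $M_0$ equal $1$ on its first $s$ rows and first $s$ columns, and $1/2$ elsewhere. It has rank two, and raising its $s\times s$ corner from $1$ to $2$ gives a matrix of rank one. If $s/m$ is a small multiple of $\sqrt{m/n}$, the difference between the two is below the spectral noise level. But shrinking the offending rows of the rank one matrix costs order $s/m$ per entry, which is the \emph{square root} of the minimax rate. Proposition \ref{prop_hard} below shows that, unless $\mathrm P=\mathrm{NP}$, no efficient post-processing of a general pilot improves on this square root.

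In this note we show that the fast rate is attainable if one returns to the data. The entries at which an estimate leaves $[-\ba,\ba]$ single out a submatrix. If removing these violations is expensive, then the missing signal is above the noise level \emph{of that submatrix} and can be learned there. A determinant argument shows that this happens at most $O(k\log d)$ times. The resulting estimator is proper and has squared error of order $k^3d/n$ up to logarithms. To our knowledge, it is the first polynomial time proper estimator whose error on the whole class is linear in $d/n$. We do not know whether the extra factors, or our restriction on $n$ for bounded noise, can be removed.

Several ingredients are borrowed. Our estimate has the form of a cross approximation, for which the role of large determinants is classical \cite{GT}. Thresholded factors appear in sparse singular value decompositions \cite{YMB}, and determinant doubling in linear bandits \cite{APS}. We split the sample as in \cite{CLMW} and Gaussian noise as in \cite{LDWR}. The selection of the rank is that of \cite{CKL}.

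\subsection{Notation, assumptions and some basic results}

We work in the Bernoulli model. Let $p=n/(m_1m_2)\le 1$ and let $B_{ij}$ be i.i.d.\ Bernoulli variables of parameter $p$, independent of the noise matrix $E=(\varepsilon_{ij})$. With $M_0=(M_{ij})$, the data are the $B_{ij}$ and
\[
Y_{ij}=B_{ij}(M_{ij}+\varepsilon_{ij}),\qquad i\in[m_1],\ j\in[m_2].
\]
Put $m=\min(m_1,m_2)$ and $d=m_1+m_2$. Throughout, $d>16$, $n\ge m\log d$, and $\|M_0\|_\infty\le\ba$ for a known $\ba>0$. We write $k_0=\rank(M_0)\vee1$ and
\[
\cA(k,\ba)=\{A\in\mathbb R^{m_1\times m_2}:\ \rank(A)\le k,\ \|A\|_\infty\le \ba\}.
\]
Here $\|\cdot\|_\infty$ is the largest absolute entry. The Frobenius (or Euclidean), operator and trace norms are $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_*$. The entrywise product is $\circ$, and $A_{I\times J}$ and $x_I$ denote a submatrix and a subvector. All projections are orthogonal. The letters $C,c$ stand for positive numerical constants, while $C_0,C_1,C_2$ are fixed and sufficiently large numerical constants. As usual, a singular value decomposition counts as a polynomial time operation.

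\begin{assumption}\label{ass}
The $\varepsilon_{ij}$ are independent and centred with variance $\sigma^2$, and one of the following holds.
\begin{itemize}
\item[(G)] They are Gaussian and $\sigma\ge0$ is known. We then set $b=\ba+\sigma\sqrt{\log d}$ and $\bar p=p$.
\item[(B)] $|\varepsilon_{ij}|\le U$ for a known $U$. We then set $b=\ba+U$ and $\bar p=\min(p,d^{-1/3})$.
\end{itemize}
\end{assumption}

Our rate is
\begin{equation}\label{rate}
\rho_k=C_1\frac{b^2k^3d\log^3d}{\bar n},\qquad \bar n=\bar p\,m_1m_2 .
\end{equation}
Thus $\bar n=n$ under (G), and also under (B) when $n\le m_1m_2d^{-1/3}$.

We use a standard pilot $\widehat M$: discard the singular values of $Y/p$ that are at most $2\lambda$, where $\lambda=C_0b\sqrt{d/p}$, and clip the entries to $[-\ba,\ba]$. By Lemma \ref{lem_op} in the appendix, $\|Y/p-M_0\|\le\lambda$ with probability at least $1-d^{-12}$. On this event the matrix before clipping has rank at most $k_0$ and is within $3\lambda$ of $M_0$ in operator norm. Clipping does not increase the Frobenius error, so
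\begin{equation}\label{pilot}
\frac{\|\widehat M-M_0\|_2^2}{m_1m_2}\le 18C_0^2\,\frac{b^2k_0d}{n}.
\end{equation}

A bound of this type is all that \cite{CKL} requires of a bounded pilot. The next result, which we deduce in the appendix from a theorem of Gillis and Shitov \cite{GS}, shows that it is not enough for computation.

\begin{proposition}\label{prop_hard}
Fix $\zeta,\kappa>0$. Suppose that a polynomial time algorithm maps every $k$ and every rational $m\times m$ matrix $G$ with $\|G\|_\infty\le1$ to some $A\in\cA(k,1)$, in such a way that for all $r\ge m^{-1/2}$
\[
\min_{M\in\cA(k,1)}\frac{\|G-M\|_2^2}{m^2}\le r\quad\Longrightarrow\quad\frac{\|G-A\|_2^2}{m^2}\le \kappa k^{\kappa}\,r^{1/2+\zeta}.
\]
Then $\mathrm P=\mathrm{NP}$.
\end{proposition}

\section{A proper estimator and a confidence set centred at it}

For each $k\in[m]$ we build a matrix $\widehat M_k\in\cA(k,\ba)$ that takes the place of the projection. Set
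\[
T=\lceil5k\log d\rceil,\qquad N=2\lceil50\log d\rceil+1,\qquad q=\frac{\bar p}{T(2N+1)},
\]
\[
s_0=\Big\lceil \frac{k^2\log d}{q}\Big\rceil,\qquad \tau=\frac{C_0b}{\sqrt q},\qquad \mu=\tau\sqrt{s_0}.
\]
If $s_0>m$ we put $\widehat M_k=0$. Suppose now that $s_0\le m$.

We first form $T(2N+1)$ overlapping batches. Let $\pi=1-(1-q)^{T(2N+1)}\le p$. Independently at each observed position, with probability $\pi/p$, draw $(B^{(u)}_{ij})_u$ as i.i.d.\ Bernoulli$(q)$ variables conditioned not to be all zero. In all other cases set them to zero. The masks $B^{(u)}$ are then independent, have i.i.d.\ Bernoulli$(q)$ entries, and are independent of $E$. Batch $u$ is
\[
X^{(u)}=q^{-1}B^{(u)}\circ(M_0+E^{(u)}).
\]
Under (B) we use the observations as they are, so $E^{(u)}=E$. Under (G), let $h=\lceil8\log d\rceil$. If a position is used in $j\le h$ batches, we add to the $j$ copies of its observed value an independent centred Gaussian vector with covariance $\sigma^2(h\,\Id_j-\mathbf 1\mathbf 1^T)$. The $j$ noise variables then become independent $\mathcal N(0,h\sigma^2)$. If $j>h$ we add nothing.

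Given a group of $N$ batches and unit vectors $g,f$, let $\med(g,f)$ be the median of the $N$ numbers $g^TX^{(u)}f$. The algorithm maintains projections $P_t$ on $\mathbb R^{m_1}$ and $Q_t$ on $\mathbb R^{m_2}$, of rank at most $6k$. It starts from $P_1=0$, $Q_1=0$ and performs the following round for $t=1,\dots,T$.

\begin{enumerate}
\item \emph{Core.} With $N$ new batches, form $\widehat\Gamma=\sum_{g,f}\med(g,f)\,gf^T$, where $g$ and $f$ run through orthonormal bases of the ranges of $P_t$ and $Q_t$. Let $\widehat\Gamma_k=\sum_l\gamma_lg_lf_l^T$, with all $\gamma_l>0$, be its singular value decomposition truncated to at most $k$ terms. Let $\bar P_t$ and $\bar Q_t$ project on the spans of the $g_l$ and of the $f_l$. Put $\Lambda=\{l:\gamma_l>\mu\}$.

\item \emph{Factors.} Let $\eta(z)=\mathrm{sign}(z)(|z|-\tau)_+$ and let $e_i$ denote the canonical basis vectors. With $N$ new batches, put $\hat x_l=\big(\eta(\med(e_i,f_l))\big)_i$ and $\hat y_l=\big(\eta(\med(g_l,e_j))\big)_j$ for $l\in\Lambda$. Set
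\[
L=\sum_{l\in\Lambda}\gamma_l^{-1}\hat x_l\hat y_l^T .
\]

\item \emph{Rescaling.} Pick an entry of $L$ of largest absolute value, delete its row and its column, and repeat until no entry is left. This gives positions $(i_s,j_s)$ with absolute values $v_1\ge\dots\ge v_m$. Obtain $A_t$ from $L$ by multiplying, for every $s$, both row $i_s$ and column $j_s$ by $w_s=\ba/(\ba\vee v_s)$. Let $\hat s$ maximize $\sqrt s\,(v_s-\ba)$ over $s_0\le s\le m$, and put $\hat I=\{i_1,\dots,i_{\hat s}\}$ and $\hat J=\{j_1,\dots,j_{\hat s}\}$.

\item \emph{New directions.} Take one new batch $X$. Compute the $2k$ leading pairs of singular vectors of $X-L$, and those of $(X-L)_{\hat I\times\hat J}$ padded with zeros. Let $P_{t+1}$ project on the span of these left singular vectors, all the $g_l$ and all the $\hat x_l$. Define $Q_{t+1}$ in the same way from the right singular vectors, the $f_l$ and the $\hat y_l$.
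\end{enumerate}

Let $\widehat M_k$ be a matrix among $A_1,\dots,A_T$ closest to $\widehat M$ in Frobenius norm. Finally, set
\[
k^*=\min\big\{k:\ \|\widehat M-\widehat M_k\|_2^2\le m_1m_2\,\rho_k\big\}\qquad\text{and}\qquad\widetilde M=\widehat M_{k^*}.
\]

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold. The estimator $\widetilde M$ is computed in time bounded by a polynomial in $d$ that does not depend on the rank, and it always belongs to $\cA(k^*,\ba)$. For every $M_0$ with $\|M_0\|_\infty\le\ba$, with probability at least $1-1/d$,
\[
k^*\le k_0\qquad\text{and}\qquad\frac{\|\widetilde M-M_0\|_2^2}{m_1m_2}\le3\rho_{k_0}.
\]
\end{theorem}

When $\sigma$ is known, the error of $\widetilde M$ can be certified. We use a cross-fitted form of the sample splitting in \cite{RV,CKLN}. Give every position, observed or not, an independent uniform label $\xi_{ij}\in\{1,2\}$. The data carrying one label follow the Bernoulli model with parameter $p/2$. Let $\widehat M^{(1)},\widehat M^{(2)}$ be the two corresponding pilots and put $\bar M_{ij}=\widehat M^{(3-\xi_{ij})}_{ij}$. For $\alpha\in(0,1)$ define
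\[
\hat r_n=\frac1n\sum_{ij}B_{ij}\big((Y_{ij}-\bar M_{ij})^2-\sigma^2\big),\qquad
\widehat R=\|\widetilde M-\bar M\|_2+\sqrt{m_1m_2}\Big(\hat r_n+\frac{C_2b^2}{\sqrt{\alpha n}}\Big)_+^{1/2},
\]
and $C_n=\{M:\|M-\widetilde M\|_2\le\widehat R\}$.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold with $\sigma$ known. There is a constant $C_\alpha$, depending only on $\alpha$, such that the following holds for every $M_0\in\cA(m,\ba)$.
\begin{itemize}
\item[(i)] $\mathbb P(M_0\in C_n)\ge1-\alpha$. With probability at least $1-\alpha-2/d$ we have $k^*\le k_0$ and $\widehat R^2\le C_\alpha m_1m_2\rho_{k_0}$.
\item[(ii)] Given $k$, consider the test that accepts the hypothesis $M_0\in\cA(k,\ba)$ when $k^*\le k$ and $\widehat R^2\le C_\alpha m_1m_2\rho_k$. It rejects a true hypothesis with probability at most $\alpha+2/d$. It accepts with probability at most $\alpha$ if $\min_{A\in\cA(k,\ba)}\|M_0-A\|_2^2>C_\alpha m_1m_2\rho_k$.
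\end{itemize}
\end{corollary}

Part (ii) is a polynomial time counterpart of the infimum test of \cite[Theorem 5.1]{CKLN}, with $\rho_k$ in place of $kd/n$. The extra factors in part (i) come only from the requirement that the centre be proper. Indeed, the proof shows that the second term of $\widehat R$ is the radius of an honest ball around $\bar M$, with normalized squared radius of order $b^2k_0d/n$.

\begin{proof}[Proof of Theorem \ref{thm}]
There are $m$ values of $k$. When $s_0\le m$, the number of batches is at most $1/q\le s_0\le m$, so the running time is polynomial. In each round $\rank(A_t)\le\rank(L)\le k$. An entry $L_{ij}$ deleted at stage $s$ of step 3 satisfies $|L_{ij}|\le v_s$, and it is multiplied by a factor in $[0,w_s]$. Hence $A_t\in\cA(k,\ba)$. Since $\rho_m\ge4\ba^2$, the index $k^*$ is well defined.

From now on let $k=k_0$. Only this run has to succeed, so it does not matter that the runs share their data. Suppose first that $s_0\le m$, and work on the event of Lemma \ref{lem_acc}. By Lemmas \ref{lem_stall} and \ref{lem_block}, there is a round $t$ in which $D=M_0-L$ satisfies
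\begin{equation}\label{two}
\|D\|_*\le91k\tau\sqrt d\qquad\text{and}\qquad\|D_{\hat I\times\hat J}\|_*\le91k\tau\sqrt{\hat s}.
\end{equation}
The positions $(i_s,j_s)$ lie in distinct rows and columns, and a signed permutation matrix has operator norm one. Since $\|M_0\|_\infty\le\ba$, it follows that
\[
\hat s\,(v_{\hat s}-\ba)\le\sum_{s\le\hat s}|D_{i_sj_s}|\le\|D_{\hat I\times\hat J}\|_* .
\]
By \eqref{two} and the choice of $\hat s$, we get $v_s-\ba\le91k\tau/\sqrt s$ for \emph{all} $s_0\le s\le m$.

Write $A_t=W_1LW_2$, where $W_1,W_2$ are the diagonal rescalings. Then $M_0-A_t=(M_0-W_1M_0W_2)+W_1DW_2$, and $\|W_1DW_2\|_2\le\|D\|_*$. We have $1-ww'\le(1-w)+(1-w')$ on $[0,1]^2$, and $\ba(1-w_s)\le\min\{\ba,(v_s-\ba)_+\}$. Therefore
\[
\|M_0-W_1M_0W_2\|_2^2\le2d\sum_{s\le m}\ba^2(1-w_s)^2\le2d\big(\ba^2s_0+91^2k^2\tau^2\log d\big).
\]
As $\ba^2s_0\le k^2\tau^2\log d$ and $\tau^2\le Cb^2k\log^2(d)/\bar p$, we conclude that
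\begin{equation}\label{good}
\|A_t-M_0\|_2^2\le Ck^2\tau^2d\log d\le m_1m_2\rho_{k_0}/4
\end{equation}
for $C_1$ large enough. If $s_0>m$, the zero matrix satisfies \eqref{good}, because $\|M_0\|_2^2\le\ba^2md\le\ba^2s_0d$.

On the event \eqref{pilot} we also have $\|\widehat M-M_0\|_2^2\le m_1m_2\rho_{k_0}/4$. So $\|\widehat M-\widehat M_{k_0}\|_2^2\le m_1m_2\rho_{k_0}$, which gives $k^*\le k_0$. Finally,
\[
\|\widetilde M-M_0\|_2\le\sqrt{m_1m_2\rho_{k^*}}+\|\widehat M-M_0\|_2\le\tfrac32\sqrt{m_1m_2\rho_{k_0}}.
\]
The two events used fail with total probability at most $d^{-2}+d^{-12}\le1/d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Condition on all the labels and on the data with label $2$. The terms of $\hat r_n$ with label $1$ are then independent. Their sum has mean $(m_1m_2)^{-1}\sum_{\xi_{ij}=1}(\bar M_{ij}-M_{ij})^2$ and variance at most $Cb^4/n$. The same holds with the labels exchanged. By Chebyshev's inequality, with probability at least $1-\alpha$,
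\[
\Big|\hat r_n-\frac{\|\bar M-M_0\|_2^2}{m_1m_2}\Big|\le\frac{C_2b^2}{\sqrt{\alpha n}} .
\]
On this event $M_0\in C_n$ by the triangle inequality. Next, $\|\bar M-M_0\|_2^2$ is at most the sum of the squared errors of the two pilots, which obey \eqref{pilot} with $n/2$ in place of $n$. Together with $n^{-1/2}\le d/n$ and Theorem \ref{thm}, this proves (i).

The first claim of (ii) follows from (i). Under the alternative, acceptance means that $\widetilde M\in\cA(k,\ba)$ and hence $\|M_0-\widetilde M\|_2>\widehat R$. This has probability at most $\alpha$.
\end{proof}

\appendix
\section{Technical Lemmas}

In Lemmas \ref{lem_acc}--\ref{lem_block} we assume that $M_0\in\cA(k,\ba)$ and $s_0\le m$. The \emph{blocks} of a round are the two triples
\[
(I,J,s)=(\hat I,\hat J,\hat s)\qquad\text{and}\qquad(I,J,s)=([m_1],[m_2],d).
\]
For both we have $|I|,|J|\le s$ and $s\ge s_0$, so that $\mu\le\tau\sqrt s$. We write $x_l=M_0f_l$ and $y_l=M_0^Tg_l$.

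\begin{lemma}\label{lem_acc}
With probability at least $1-d^{-2}$ the following holds in every round.
\begin{itemize}
\item[(a)] $\|\widehat\Gamma-P_tM_0Q_t\|_2\le\mu/4$.
\item[(b)] For $l\in\Lambda$ there is a vector $x_l'$ with $\|x_l'-x_l\|_2\le\mu$, $\|\hat x_l-x_l'\|_\infty\le2\tau$ and $\|\hat x_l\|_2^2\le\langle\hat x_l,x_l'\rangle$. The same holds for $y_l$ and $\hat y_l$.
\item[(c)] $\|(X-M_0)_{I\times J}\|\le2\tau\sqrt s$ for both blocks.
\end{itemize}
\end{lemma}

The proof uses the following bound of Bandeira and van Handel \cite[Corollaries 3.9 and 3.12]{BvH}, in the form obtained by dilation and symmetrization. Let $Z$ have at most $d$ rows, at most $d$ columns and independent centred entries. Let $v^2$ bound every row sum and every column sum of their variances. Suppose that the entries are either bounded by $v_*$, or Gaussian with variance at most $v_*^2$. Then, with probability at least $1-d^{-13}$,
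\begin{equation}\label{bvh}
\|Z\|\le C\big(v+v_*\sqrt{\log d}\big).
\end{equation}

\begin{lemma}\label{lem_op}
Consider matrices with at most $s\le d$ rows and at most $s$ columns. Let $B'$ be a Bernoulli$(q')$ mask with $q's\ge\frac12\log d$, and let $M'$ be fixed with $\|M'\|_\infty\le b$. Let $E'$ be independent of $B'$, with independent centred entries that are either bounded by $b$, or Gaussian with variance at most $9b^2$. Then, with probability at least $1-d^{-12}$,
\[
\|B'\circ(M'+E')/q'-M'\|\le C_0b\sqrt{s/q'}.
\]
\end{lemma}

\begin{proof}
In the bounded case use \eqref{bvh} with $v=2b\sqrt{s/q'}$ and $v_*=3b/q'$. In the Gaussian case this handles $B'\circ M'/q'-M'$. By Bernstein's inequality, with probability at least $1-d^{-13}$, every row and column of $B'$ has at most $Cq's$ ones. Conditionally on $B'$, apply \eqref{bvh} to $B'\circ E'/q'$, with $v=Cb\sqrt{s/q'}$ and $v_*=3b/q'$.
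\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_acc}]
Under (G), the number of batches that use a given position is binomial with mean at most $1$. It exceeds $h$ with probability at most $1/h!\le d^{-8}$. At a cost of $d^{-6}$ in total variation, we may therefore assume that the $E^{(u)}$ are independent of each other and of the masks, with i.i.d.\ Gaussian entries of variance $h\sigma^2\le9\sigma^2\log d$. In this case put $H=0$ below.

Under (B), consider a step of the algorithm. Let $H$ equal $E$ at the positions used by the batches of earlier steps, and zero elsewhere. These positions form a Bernoulli mask with parameter at most $\bar p$, independent of $E$. By \eqref{bvh} and $\bar p^{\,3}d\le1$, with probability at least $1-d^{-13}$,
\[
\|H\|\le CU\big(\sqrt{\bar pd}+\sqrt{\log d}\big)\le Cb/q .
\]
This is the only use of the restriction $\bar p\le d^{-1/3}$. Since $\mu\ge C_0bk/q$, for $C_0$ large we get
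\begin{equation}\label{H}
\sqrt{6k}\,\|H\|\le\mu/8 .
\end{equation}

Now condition on the masks and the data of the earlier steps. This fixes $H$ and all the vectors and blocks used in the current step. The new masks keep their laws. Under (B), the entries of $E-H$ remain independent, centred and bounded by $U$.

We claim that for fixed unit vectors $g,f$, with probability at least $1-3d^{-12}$,
\begin{equation}\label{query}
|\med(g,f)-g^T(M_0+H)f|\le\tau .
\end{equation}
Under (G), the $N$ numbers $g^TX^{(u)}f$ are i.i.d.\ with mean $g^TM_0f$ and variance at most $9b^2/q$. Under (B), given $E$, they are i.i.d.\ with mean $g^T(M_0+E)f$ and variance at most $b^2/q$. Each is within $6b/\sqrt q$ of its mean with probability at least $3/4$. By Hoeffding's inequality, so is their median with probability at least $1-e^{-N/8}\ge1-d^{-12}$. Under (B), Hoeffding's inequality also gives $|g^T(E-H)f|\le5U\sqrt{\log d}\le b/\sqrt q$ with probability at least $1-2d^{-12}$. This proves \eqref{query} for $C_0\ge7$.

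By \eqref{query} and \eqref{H}, the error in (a) is at most $6k\tau+\mu/8$. As $s_0\ge1000k^2\log^3d\ge(48k)^2$, we have $6k\tau\le\mu/8$, and (a) follows.

For (b) take $x_l'=(M_0+H)f_l$. If $|z-z'|\le\tau$, then $\eta(z)$ lies between $0$ and $z'$, and $|\eta(z)-z'|\le2\tau$. Apply this to each coordinate, using \eqref{query}, and argue in the same way for $y_l$.

For (c) apply Lemma \ref{lem_op} on the block, with $M'=M_0+H$ and $E'=E^{(u)}-H$, and then add $\|H\|\le\mu\le\tau\sqrt s$.

There are at most $d$ rounds, each with at most $36k^2+kd\le37d^2$ medians. A union bound completes the proof.
\end{proof}

The next two lemmas are deterministic and hold on the event of Lemma \ref{lem_acc}. For projections $P,Q$ define the potential
\[
\Phi(P,Q)=\log\det\big(\Id+\mu^{-2}QM_0^TPM_0Q\big)=\log\det\big(\Id+\mu^{-2}PM_0QM_0^TP\big).
\]
It is nondecreasing in each argument, and it equals $\sum_j\log(1+\sigma_j^2/\mu^2)$, where the $\sigma_j$ are the singular values of $PM_0Q$. At most $k$ of these are nonzero. Since $\sigma_j\le\ba d/2$ and $\mu\ge\ba$, we have $0\le\Phi\le2k\log d$. We say that round $t$ \emph{stalls} if
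\[
\Phi(P_{t+1},Q_{t+1})\le\Phi(\bar P_t,\bar Q_t)+\log2 .
\]

\begin{lemma}\label{lem_stall}
At least one of the $T$ rounds stalls.
\end{lemma}

\begin{proof}
Let $\Gamma=P_tM_0Q_t$. It has rank at most $k$, so Lemma \ref{lem_acc}(a) gives $\|\widehat\Gamma_k-\Gamma\|_2\le2\|\widehat\Gamma-\Gamma\|_2\le\mu/2$. The matrix $\bar P_t\Gamma\bar Q_t=\bar P_tM_0\bar Q_t$ is the Frobenius projection of $\Gamma$ on a subspace that contains $\widehat\Gamma_k$. Hence
\[
\|\Gamma\|_2^2-\|\bar P_t\Gamma\bar Q_t\|_2^2=\|\Gamma-\bar P_t\Gamma\bar Q_t\|_2^2\le\mu^2/4 .
\]
Multiplying by projections does not increase any singular value, and $\log(1+z)$ is $1$-Lipschitz for $z\ge0$. So $\Phi(\bar P_t,\bar Q_t)\ge\Phi(P_t,Q_t)-1/4$. If no round stalled, we would get $\Phi(P_{T+1},Q_{T+1})\ge(\log2-1/4)T>2k\log d$, a contradiction.
\end{proof}

\begin{lemma}\label{lem_block}
In a round that stalls, $\|(M_0-L)_{I\times J}\|_*\le91k\tau\sqrt s$ for both blocks.
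\end{lemma}

\begin{proof}
Write $P,Q$ for $\bar P_t,\bar Q_t$ and $P',Q'$ for $P_{t+1},Q_{t+1}$. Then $P\preceq P'$ and $Q\preceq Q'$.

\emph{Step 1: consequences of stalling.} Consider
\[
S=\mu^2\Id+Q'M_0^TPM_0Q'\ \preceq\ S'=\mu^2\Id+Q'M_0^TP'M_0Q' .
\]
Since $\Phi(P',Q')\le\Phi(P,Q')+\log2$, the eigenvalues of $S^{-1/2}S'S^{-1/2}$ have product at most $2$. They are all at least $1$, so $S'\preceq2S$. This and the transposed argument give, for matrices $V$ and $W$,
\begin{align}
\|P'M_0V\|&\le2\|PM_0V\|+\mu\|V\|&&\text{if }V=Q'V,\label{left}\\
\|WM_0Q'\|&\le2\|WM_0Q\|+\mu\|W\|&&\text{if }W=WP'.\label{right}
\end{align}

\emph{Step 2: the cross approximation with exact factors.} Put
\[
\bar\Gamma=PM_0Q,\qquad F=\sum_{l\in\Lambda}\gamma_lg_lf_l^T,\qquad K=\sum_{l\in\Lambda}\gamma_l^{-1}f_lg_l^T,\qquad R=M_0-M_0KM_0 .
\]
By Lemma \ref{lem_acc}(a), $\|\bar\Gamma-\widehat\Gamma_k\|\le\mu/4$. Hence $\Delta=\bar\Gamma-F$ satisfies $\|\Delta\|\le2\mu$. Moreover $K=QKP$, $\|K\|\le1/\mu$, and $KF$ and $FK$ are projections. It follows that $\|K\bar\Gamma\|\le3$, $\|\bar\Gamma K\|\le3$ and
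\[
\|PRQ\|=\|\bar\Gamma-\bar\Gamma K\bar\Gamma\|=\|\Delta-\Delta KF-FK\Delta-\Delta K\Delta\|\le10\mu .
\]
Apply \eqref{right} with $W=P-\bar\Gamma K$, for which $WM_0=PR$ and $\|W\|\le4$. This gives $\|PRQ'\|\le24\mu$. Applying \eqref{right} with $W=K$ gives $\|KM_0Q'\|\le7$. Now apply \eqref{left} with $V=Q'-KM_0Q'$, for which $M_0V=RQ'$ and $\|V\|\le8$. This gives $\|P'RQ'\|\le56\mu$. As $R=M_0(\Id-KM_0)$ has rank at most $k$,
\begin{equation}\label{schur}
\|P'RQ'\|_*\le56k\mu\le56k\tau\sqrt s .
\end{equation}

\emph{Step 3: the estimated factors.} Let $l\in\Lambda$, so that $\gamma_l>\mu$. By \eqref{left} with $V=f_l$,
\[
\|P'x_l\|_2\le2(\gamma_l+\mu/4)+\mu\le4\gamma_l .
\]
The vector $\hat x_l$ lies in the range of $P'$. So Lemma \ref{lem_acc}(b) gives $\|\hat x_l\|_2^2\le\|\hat x_l\|_2(\|P'x_l\|_2+\mu)$. We obtain
\begin{equation}\label{factors}
\|P'x_l\|_2\le4\gamma_l,\qquad\|\hat x_l\|_2\le5\gamma_l,\qquad\|(x_l-\hat x_l)_I\|_2\le2\tau\sqrt s+\mu\le3\tau\sqrt s .
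\end{equation}
The same bounds hold for $y_l$ and $\hat y_l$, with $Q'$ and $J$.

\emph{Step 4: conclusion.} Let $P^\circ\preceq P'$ and $Q^\circ\preceq Q'$ project on the $2k$ left and right singular vectors computed for the block. Their ranges are supported on $I$ and $J$. Since $M_0KM_0=\sum_{l\in\Lambda}\gamma_l^{-1}x_ly_l^T$, we have
\[
D=M_0-L=R+\sum_{l\in\Lambda}\gamma_l^{-1}\Big(x_l(y_l-\hat y_l)^T+(x_l-\hat x_l)\hat y_l^T\Big).
\]
By \eqref{schur} and \eqref{factors}, $\|P^\circ DQ^\circ\|_*\le(56+12+15)k\tau\sqrt s$.

Let $Z=X-M_0$. The matrix $D_{I\times J}$ has rank at most $2k$. The sum of the $2k$ largest singular values is a norm, and for $(D+Z)_{I\times J}=(X-L)_{I\times J}$ it equals $\|P^\circ(D+Z)Q^\circ\|_*$. Hence
\[
\|D_{I\times J}\|_*\le\|P^\circ(D+Z)Q^\circ\|_*+2k\|Z_{I\times J}\|\le\|P^\circ DQ^\circ\|_*+4k\|Z_{I\times J}\| .
\]
By Lemma \ref{lem_acc}(c), the right side is at most $(83+8)k\tau\sqrt s$.
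\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_hard}]
For a matrix $W$, let $\omega(W)$ be the infimum of $\|W-X\|_\infty$ over matrices $X$ of rank at most one. For $W\in\{-1,0,1,2\}^{s\times s}$, it is NP-hard to distinguish between the existence of such an $X$ with $\|W-X\|_\infty\le3/2-10^{-3}s^{-6}$ and the case $\omega(W)\ge3/2$ \cite[Lemma 3, Theorem 2 and its proof]{GS}. Divide $W$ by $3/2-10^{-3}s^{-6}$. Then $\|W\|_\infty\le2$. In the first case $\|W-X\|_\infty\le1$ for some $X$ of rank at most one, and in the second case $\omega(W)\ge1+s^{-6}/1500$.

Let $k=s+1$ and $\nu=s^j$, with a fixed integer $j$. Obtain $G$ from
\[
G_0=\begin{pmatrix}0&W/2\\ \Id_s&\Id_s/2\end{pmatrix}
\]
by repeating each of the first $s$ rows and columns $\nu^3$ times, and each of the others $\nu^4$ times. Its size is $m=s(\nu^3+\nu^4)$. Put $r=\nu^{-2}\ge m^{-1/2}$.

In the first case, replace the zero block of $G_0$ by $W-X$. The result is bounded by $1$. It has rank at most $k$, because the Schur complement of $\Id_s/2$ is $-X$. So $G$ is within squared distance $s^2\nu^6\le m^2r$ of $\cA(k,1)$.

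In the second case, take any $A\in\cA(k,1)$ and average it over the groups of repeated rows and columns. This gives a matrix
\[
\begin{pmatrix}Z&W/2+\Delta_1\\ \Id_s+\Delta_2&\Id_s/2+\Delta_3\end{pmatrix}
\]
of rank at most $s+1$, with $\|Z\|_\infty\le1$. Let $\delta=\max_i\|\Delta_i\|_2$. If $\delta\le1/4$, then
\[
W'=(W/2+\Delta_1)(\Id_s/2+\Delta_3)^{-1}(\Id_s+\Delta_2)
\]
satisfies $\|W'-W\|\le Cs\delta$, and $W'-Z$ has rank at most one. Thus $\omega(W)\le1+Cs\delta$. In all cases, therefore, $\delta\ge cs^{-7}$. By Jensen's inequality,
\[
\frac{\|G-A\|_2^2}{m^2}\ge\frac{\nu^7\delta^2}{m^2}\ge cs^{-16}\nu^{-1}.
\]
If $2\zeta j>\kappa+16$, this exceeds $\kappa k^\kappa r^{1/2+\zeta}=\kappa k^\kappa\nu^{-1-2\zeta}$ for all large $s$. The algorithm then distinguishes the two cases in time polynomial in $s$.
\end{proof}

\end{document}
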